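# Sharp Near-Optimality Guarantees for Projected Langevin Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected Langevin sampling (PLS) approximates a Bayes posterior on a function space using the first $M$ Karhunen–Loève coefficients of a Gaussian prior. Wild, Wu, Sejdinovic and Knoblauch (2025) bounded the Kullback–Leibler divergence between its target and the best member of the associated variational family. For $N$ observations and a convex Lipschitz loss, their bound has order $N\sum_n\sigma_n^2$, where $\sigma_n^2$ is the prior variance discarded at the $n$-th input. We prove the bound $\frac B4\sum_n\sigma_n^4$ for all convex losses with fourth derivative at most $B$, including the logistic and probit losses. This is exactly the worst case over that class, for every prior and every non-degenerate design. For logistic classification with a stationary kernel on the torus, we also obtain the exact asymptotics of the divergence. Under polynomial spectral decay, the necessary and sufficient number of components is the fourth root of the number previously known to suffice. We prove related bounds for non-smooth convex losses with noisy responses and for non-convex losses.

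## 1 Introduction

Gaussian priors are the usual starting point for Bayesian inference about an unknown function, but their posteriors are costly to compute. Sparse variational methods reduce the cost by letting the data act on only $M$ linear features of the function (Titsias, 2009). The best distribution for these features is known. Its density involves the loss averaged over the discarded part of the prior, which usually has no closed form.

Projected Langevin sampling (PLS), due to Wild et al. (2025), avoids this average by setting the discarded part to zero inside the loss. Their main theorem bounds the resulting error in Kullback–Leibler (KL) divergence. For common likelihoods, we show that the error is much smaller than that bound, and we determine its size. There are three steps.

1. In Section 3, we use a transport inequality to bound the error from above and below by sums of one-dimensional quantities, one per observation.
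2. In Sections 4.1 and 4.2, we evaluate these quantities. This gives the exact worst case for smooth convex losses (Theorem 2) and the exact asymptotics for logistic classification (Theorem 4).
3. In Sections 4.3 and 4.4, we treat non-smooth losses (Theorem 5) and non-convex losses (Proposition 6). Section 5 shows why these cases need different statements.

Section 2 describes the setting and summarises the rates. Proofs are in the appendices.

## 2 Projected Inference in Function Space

### 2.1 The PLS Target and the Optimal Approximation

Let $k$ be a continuous kernel on a separable metric space $\mathcal X$ with $k(x,x)\le\bar k$, and let $\nu$ be a probability measure on $\mathcal X$. The prior is $\Pi=\mathcal N(0,C)$ on the reproducing kernel Hilbert space $H_k$, where $Cf=\int k(\cdot,x)f(x)\,d\nu(x)$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $C$, and let $b_m$ be eigenfunctions that are orthonormal in $L^2(\nu)$. The functions $\sqrt{\lambda_m}\,b_m$ are orthonormal in $H_k$, and a prior draw is
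$$F=\sum_{m\ge1}\lambda_mU_mb_m,\qquad U_m\text{ independent }\mathcal N(0,1).$$

Given inputs $x_{1:N}$, write $U=U_{1:M}\sim\gamma:=\mathcal N(0,I_M)$. Then
$$F(x_{1:N})=AU+\zeta,\qquad A_{nm}=\lambda_mb_m(x_n),\tag{1}$$
where $\zeta\sim\mathcal N(0,\Sigma)$ is independent of $U$. We put
$$\sigma_n^2:=\Sigma_{nn}=\sum_{m>M}\lambda_m^2b_m(x_n)^2,\qquad R_M:=\sum_{m>M}\lambda_m^2 .$$
If $x_n\sim\nu$, then $\mathbb E\sigma_n^2=R_M$.

The Bayes posterior is $d\Pi_{\rm B}=Z_{\rm B}^{-1}e^{-\ell_N(f(x_{1:N}))}d\Pi$. Throughout, the loss $\ell_N:\mathbb R^N\to\mathbb R$ is continuous, grows at most polynomially, and is bounded below by a multiple of $-(1+|z|)$. Let $\bar\ell_N(z)=\mathbb E\,\ell_N(z+\zeta)$, and define
$$V_0(u)=\ell_N(Au)+\tfrac12|u|^2,\qquad V_1(u)=\bar\ell_N(Au)+\tfrac12|u|^2,\qquad \Delta=V_1-V_0 .$$
Let $\tau_i\propto e^{-V_i}$ be the corresponding probability measures on $\mathbb R^M$. We write $\langle\cdot\rangle_i$ for expectation over $u\sim\tau_i$, and $z_n=(Au)_n$.

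The variational family consists of the measures $\Pi_\tau=\int\mathbb P(F\in\cdot\mid U=u)\,d\tau(u)$. Since
$$\operatorname{KL}(\Pi_\tau,\Pi_{\rm B})=\int\bar\ell_N(Au)\,d\tau+\operatorname{KL}(\tau,\gamma)+\log Z_{\rm B}=\operatorname{KL}(\tau,\tau_1)+\text{const},\tag{2}$$
its best member is $\Pi_M^*=\Pi_{\tau_1}$. PLS runs a Langevin diffusion for $\tau_0$ and targets $\Pi_\infty=\Pi_{\tau_0}$. We study the excess divergence
$$\mathcal E:=\operatorname{KL}(\Pi_\infty,\Pi_M^*)=\operatorname{KL}(\tau_0,\tau_1)=\operatorname{KL}(\Pi_\infty,\Pi_{\rm B})-\operatorname{KL}(\Pi_M^*,\Pi_{\rm B}).\tag{3}$$
Like the analysis of Wild et al., ours concerns exact eigenpairs and the stationary law of the diffusion.

### 2.2 The Existing Guarantee

Theorem 2 of Wild et al. (2025) states that if $\ell_N$ is convex and $\kappa$-Lipschitz, then
$$\mathcal E\le\tfrac12\kappa^2\operatorname{tr}\Sigma,\qquad\text{and hence}\qquad\mathbb E\,\mathcal E\le\tfrac12N\kappa^2R_M\quad\text{when }x_n\sim\nu.\tag{4}$$
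We know of no later improvement of this bound.

The PLS algorithm is formulated for *pointwise* losses
$$\ell_N(z)=\sum_{n=1}^Nc_n(z_n),\tag{5}$$
where $c_n$ depends on the response $y_n$. For these, $\kappa$ grows with $N$. For example, $\kappa=\sqrt N$ for the logistic and absolute losses, so that (4) has order $N^2R_M$.

### 2.3 Contributions

Table 1 compares the results when $\sigma_n^2=R_M$ for every $n$, as for the stationary kernels of Section 4.2. Its last column assumes $\lambda_m\asymp m^{-\alpha}$ with $\alpha>1$.

**Table 1.** Bounds on $\mathcal E$ for pointwise losses. Those from Theorem 5 hold in expectation over the responses.

| Loss | Result | Order of bound | Bound vanishes if |
|---|---|---|---|
| convex, Lipschitz | Wild et al. | $N^2R_M$ | $M\gg N^{2/(2\alpha-1)}$ |
| bounded second derivative | Proposition 6 | $N^2R_M^2$ | $M\gg N^{1/(2\alpha-1)}$ |
| convex, Lipschitz; noise with finite Fisher information | Theorem 5(i) | $NR_M^{3/2}$ | $M\gg N^{2/(6\alpha-3)}$ |
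| convex, Lipschitz; noise with bounded score | Theorem 5(ii) | $NR_M^2+MR_M^{1/2}$ | $M\gg N^{1/(4\alpha-2)}$ and $\alpha>3/2$ |
| convex, fourth derivative bounded above | Theorem 2 | $NR_M^2$ | $M\gg N^{1/(4\alpha-2)}$ |

By Theorem 4, the condition in the last row is also necessary for logistic classification. If $k$ is the Matérn-$1/2$ kernel on the circle, then $\alpha=2$ and the requirement falls from $M\gg N^{2/3}$ to $M\gg N^{1/6}$.

## 3 Comparing the Two Approximations by Transport

The proof of (4) controls the size of the perturbation $\Delta$. It does not use the fact that a convex loss also contributes curvature, which limits how far $\Delta$ can move the distribution. We balance these two effects separately for each observation.

For a convex function $c$, a number $\sigma\ge0$ and $\xi\sim\mathcal N(0,1)$, put
$$\bar c(z)=\mathbb E\,c(z+\sigma\xi),\qquad G(z,a)=\bar c(z)-\bar c(z+a)+c'(z)a,\tag{6}$$
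where $c'$ is the right derivative. Let $G_n$ be the function obtained from $c_n$ and $\sigma_n$.

**Proposition 1.** *If $\ell_N$ has the form (5) with every $c_n$ convex, then*
$$\sup_{h\in\mathbb R^M}\Big\{\sum_{n}\big\langle G_n(z_n,(Ah)_n)\big\rangle_0-\tfrac12|h|^2\Big\}\ \le\ \mathcal E\ \le\ \sum_n\Big\langle\sup_{a\in\mathbb R}G_n(z_n,a)\Big\rangle_0 .\tag{7}$$

The proof is in Appendix A. To see what order to expect, note that for smooth $c$ and small $\sigma$ and $a$,
$$G(z,a)\approx-\tfrac12\sigma^2c'''(z)a-\tfrac12c''(z)a^2 .$$
The maximum of this expression over $a$ is $\sigma^4c'''(z)^2/(8c''(z))$. This suggests that each observation costs order $\sigma_n^4$, as the next section confirms.

## 4 Theoretical Analysis and Connections to Earlier Results

The fixed-design results below use only the decomposition (1). They therefore also hold for other linear inducing features, such as inducing points.

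### 4.1 The Exact Worst Case for Smooth Convex Losses

For $B\ge0$, let $\mathcal C_B$ be the set of convex functions $c\in C^4(\mathbb R)$ with $c''''\le B$. The following is our main result.

**Theorem 2.** *Suppose that $\ell_N$ has the form (5) with $c_1,\dots,c_N\in\mathcal C_B$. Then, for every prior, every design and every $M$,*
$$\operatorname{KL}(\Pi_\infty,\Pi_M^*)\le\frac B4\sum_{n=1}^N\sigma_n^4 .\tag{8}$$
*Moreover, whenever no row of $A$ is zero,*
$$\sup_{c_1,\dots,c_N\in\mathcal C_B}\operatorname{KL}(\Pi_\infty,\Pi_M^*)=\frac B4\sum_{n=1}^N\sigma_n^4 .\tag{9}$$

The proof is in Appendix B. It needs neither Lipschitz continuity nor strong convexity, and it makes no assumption about how the responses arise. Three standard likelihoods are covered.

- **Gaussian.** Here $B=0$, so we recover the identity $\Pi_\infty=\Pi_M^*$, which Wild et al. prove separately from (4).
- **Logistic.** With $v=c''$ we have $c''''=v(1-6v)\le1/24$. Thus $\mathcal E\le\frac1{96}\sum_n\sigma_n^4$, whereas (4) gives $\frac N2\sum_n\sigma_n^2$.
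- **Probit.** Up to reflection and a constant, $c(z)=z^2/2-\log\int_0^\infty e^{zt-t^2/2}dt$. Let $\mu_j$ be the central moments of the density proportional to the integrand. Convexity gives $c''=1-\mu_2\ge0$, so $c''''=3\mu_2^2-\mu_4\le2\mu_2^2\le2$.

For random inputs, (8) gives a bound in terms of the spectrum.

**Corollary 3.** *In the setting of (8), suppose that each $x_n$ has law $\nu$. Then*
$$\mathbb E\,\mathcal E\le\tfrac14B\bar k\,N\lambda_{M+1}R_M=N\cdot o(M^{-2}).$$
*If $\sup_m\int b_m^4\,d\nu\le\beta$, then also $\mathbb E\,\mathcal E\le\frac14B\beta NR_M^2$.*

In particular, $M=\lceil\sqrt N\rceil$ makes the expected excess divergence vanish for every bounded kernel and every input distribution. This is the number of components used in the experiments of Wild et al. Without information on the spectral decay, (4) gives only $N^2\cdot o(M^{-1})$ for the logistic loss.

### 4.2 The Exact Rate for Classification

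The supremum in (9) is approached by specially chosen losses. We now show that the same order occurs in ordinary classification.

Let $\mathcal X$ be a torus with uniform measure $\nu$, and let $k$ be a continuous stationary kernel whose Fourier coefficients are all positive. Take $(b_m)$ to be the real trigonometric basis, with each sine adjacent to its cosine, and consider values of $M$ that do not split such a pair. Then $\sigma_n^2=R_M$ for every $n$.

**Theorem 4.** *In this setting, let $c_n(z)=\log(1+e^z)-y_nz$. Let $f_0$ be bounded and measurable, and put $p_0=1/(1+e^{-f_0})$. Suppose that the pairs $(x_n,y_n)$ are independent, with $x_n\sim\nu$ and $y_n\mid x_n\sim\operatorname{Ber}(p_0(x_n))$. As $N,M\to\infty$ at arbitrary relative rates,*
$$\frac{\mathbb E\,\mathcal E}{NR_M^2}\longrightarrow\frac18\int p_0(1-p_0)(1-2p_0)^2\,d\nu .\tag{10}$$
*If instead $f_0$ is first drawn from $\Pi$, and expectations include this draw, then in the same limit*
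$$\mathbb E\operatorname{KL}(\Pi_\infty,\Pi_{\rm B})=\big(1+O(R_M)\big)\,\mathbb E\operatorname{KL}(\Pi_M^*,\Pi_{\rm B}).\tag{11}$$

The proof is in Appendix C. Unless $p_0=1/2$ almost everywhere, (10) shows that $\mathbb E\,\mathcal E\to0$ if and only if $NR_M^2\to0$. Equation (11) gives optimality in a relative sense: however slowly $M$ grows, the expected divergence of PLS from the exact posterior is asymptotically the smallest attainable in the family.

### 4.3 Non-Smooth Convex Losses

For the absolute loss and worst-case responses, the order of (4) cannot be improved (Example 7). The obstruction is that many residuals can lie at the kink of the loss at once. Noise in the responses prevents this.

**Theorem 5.** *Fix the design, and let $c_n(z)=\rho(y_n-z)$ with $\rho$ convex and $L$-Lipschitz. Suppose that the $y_n$ are independent, with absolutely continuous densities $p_n$ and scores $s_n=p_n'(y_n)/p_n(y_n)$.*

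*(i) If $\mathbb Es_n^2\le S^2$ for all $n$, then*
$$\mathbb E\,\mathcal E\le2L(2L+S)^2\sum_n\sigma_n^3 .$$

*(ii) If $|s_n|\le S$ almost surely for all $n$, then*
$$\mathbb E\,\mathcal E\le2LM\max_n\sigma_n+4LS^2(L+S)\sum_n\sigma_n^4 .$$

The proof is in Appendix D. The theorem covers the absolute, quantile, Huber and $\epsilon$-insensitive losses. The model may be misspecified, and the true regression function is arbitrary. Part (i) allows Gaussian noise, and part (ii) allows Laplace, logistic and Student noise. The exponent 3 in (i) is optimal (Example 9).

### 4.4 General Losses

An elementary argument improves (4) by a factor of four under its original hypotheses. It also shows that (4) itself does not need convexity.

**Proposition 6.** *If $\ell_N$ is $\kappa$-Lipschitz, then $\mathcal E\le\frac12\kappa^2\operatorname{tr}\Sigma$. If it is also convex, then $\mathcal E\le\frac18\kappa^2\operatorname{tr}\Sigma$. If $\ell_N$ has the form (5) with $c_n\in C^2(\mathbb R)$ and $|c_n''|\le\beta$, then $\mathcal E\le\frac18\beta^2(\operatorname{tr}\Sigma)^2$.*

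The proof is in Appendix E. The last bound applies to the Student likelihood and to the shifted Gaussian mixture likelihood. Both appear in the experiments of Wild et al., and neither satisfies the hypotheses of (4).

### 4.5 Related Approaches

The optimal law $\tau_1$ appears in Hensman et al. (2015) and in Theorem 1 of Wild et al. (2025). The law $\tau_0$ corresponds to the deterministic training conditional approximation (Quiñonero-Candela and Rasmussen, 2005). Their agreement for Gaussian likelihoods goes back to Titsias (2009). For Gaussian likelihoods, where $\mathcal E=0$, the remaining error $\operatorname{KL}(\Pi_M^*,\Pi_{\rm B})$ is studied by Burt et al. (2020), Nieman et al. (2022) and Xun (2026). For general likelihoods, Zahm et al. (2022) and Cui and Tong (2022) bound the distance between dimension-reduced and exact posteriors using gradients of the log likelihood. Trippe et al. (2019) study low-rank approximations of generalised linear models.

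The proof of (4) rests on a perturbation lemma of Dalalyan (2017). We use instead the transport inequality of Bobkov and Ledoux (2000), in the form given by Cordero-Erausquin (2017). For smooth potentials, the upper bound in (7) is essentially an application of the modified logarithmic Sobolev inequality of Gentil (2008). Chewi et al. (2020, Appendix D) use a related transport argument for barrier perturbations of log-concave measures. Our contributions are the sharp one-dimensional estimate behind Theorem 2, the matching lower bounds, and the argument for noisy responses in Theorem 5.

## 5 Illustrations

Three examples show the limits of these results. Let $\mathcal X=\{1,\dots,M\}\times\{\pm1\}$ with $\nu$ uniform, let $0<\sigma<1$, and take
$$F(m,\pm1)=U_m\pm\sigma U_{M+m}.$$
This is a prior of the form in Section 2.1, with eigenvalues $M^{-1/2}$ and $\sigma M^{-1/2}$, each of multiplicity $M$. An input $x_n=(m,1)$ has $z_n=u_m$ and $\sigma_n=\sigma$. We use the identity
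$$\mathcal E=\log\big\langle e^{-(\Delta-\langle\Delta\rangle_0)}\big\rangle_0,\tag{12}$$
which follows from $d\tau_1/d\tau_0=e^{-\Delta}/\langle e^{-\Delta}\rangle_0$.

**Example 7 (smoothness or noise is needed).** Take $M=1$, $x_n=(1,1)$, $c_n(z)=|z|$ and $\sigma=1/N$. In the variable $t=Nu$, the two potentials are $|t|+t^2/(2N^2)$ and $\mathbb E|t+\xi|+t^2/(2N^2)$. By dominated convergence, $\mathcal E$ tends to the divergence between two distinct laws, which is positive. Here $\kappa^2\operatorname{tr}\Sigma=1$, while $\sum_n\sigma_n^p\to0$ for every $p>1$. Thus the order of (4) is attained under its own hypotheses.

**Example 8 (convexity is needed).** Use the same design with $\sigma^2=1/N$ and $c_n=c$. Let $c$ be smooth with bounded derivatives of orders one to four, and let it tend to infinity in both directions. Suppose that it has exactly two global minima, at which $c''$ takes different positive values. By Laplace's method, $\tau_0$ converges to a law charging both minima. By Taylor's theorem, $\Delta\to c''/2$ uniformly. Hence (12) has a positive limit, although $\sum_n\sigma_n^4=1/N$. Since $\operatorname{tr}\Sigma=1$, the order of the last bound in Proposition 6 is attained.

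**Example 9 (the exponent in Theorem 5(i)).** Take $M=N$, $x_n=(n,1)$, $\rho=|\cdot|$, and independent standard Laplace responses. Then $\mathcal E$ is a sum of $N$ one-dimensional divergences. By (12) and Taylor's formula, each equals
$$\int_0^1(1-t)\operatorname{Var}_t\big(\delta(y-u)\big)\,dt .$$
Here $\delta(r)=\sigma\delta_*(r/\sigma)$ with $\delta_*(r)=\mathbb E|r+\xi|-|r|$, and the variance is taken under the density proportional to $e^{-|y-u|-t\delta(y-u)-u^2/2}$. For $|y|\le1$, this density is bounded below on $[y-1,y+1]$ by an absolute constant $\eta>0$. The variance is therefore at least $\eta\sigma^3\inf_b\int_{-1}^1(\delta_*-b)^2$. As $\delta_*$ is not constant on $[-1,1]$, we get $\mathbb E\,\mathcal E\ge\eta'N\sigma^3$ for an absolute constant $\eta'>0$.

## 6 Conclusion

For convex losses with fourth derivative at most $B$, the worst-case cost of using PLS in place of the optimal variational approximation is exactly $\frac B4\sum_n\sigma_n^4$. In logistic classification with a stationary kernel on the torus, its expectation has exact order $NR_M^2$, where the earlier bound was $N^2R_M$. Non-smooth regression losses also admit bounds of smaller order once the responses are noisy.

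We have not accounted for Nyström estimation of the eigenpairs or for time discretisation. For non-smooth losses with discrete responses, such as the hinge loss, we improve only the constant in (4).

## Appendix A. Proof of Proposition 1

Write $D_V(u',u)=V(u')-V(u)-\nabla V(u)\cdot(u'-u)$, which is defined for almost every $u$ when $V$ is locally Lipschitz. We use the following published result.

**Lemma 10** (Bobkov and Ledoux, 2000; Cordero-Erausquin, 2017, Proposition 1). *Let $V:\mathbb R^M\to\mathbb R$ be locally Lipschitz with $\int(1+|u|^2+|\nabla V|^2)e^{-V}du<\infty$, and let $\tau\propto e^{-V}$. For every absolutely continuous probability measure $\tau'$,*
$$\inf\ \mathbb E\,D_V(X',X)\le\operatorname{KL}(\tau',\tau),$$
*where the infimum is over couplings of $X\sim\tau$ and $X'\sim\tau'$.*

When the $c_n$ are convex, $V_0$ and $V_1$ are strongly convex and of polynomial growth. Their gradients then also grow polynomially, so the lemma applies to both. Integration by parts gives
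$$\langle\nabla V_0\rangle_0=0,\qquad\langle u\cdot\nabla V_0\rangle_0=M.\tag{13}$$
From the definition of the divergence,
$$\mathcal E+\operatorname{KL}(\tau_1,\tau_0)=\langle\Delta\rangle_0-\langle\Delta\rangle_1.\tag{14}$$

Under (5) we have $\bar\ell_N(z)=\sum_n\bar c_n(z_n)$. Hence, for almost every $u$ and every $h$,
$$\begin{aligned}\sum_nG_n(z_n,(Ah)_n)-\tfrac12|h|^2&=V_1(u)-V_1(u+h)+\nabla V_0(u)\cdot h\\&=\Delta(u)-\Delta(u+h)-D_{V_0}(u+h,u).\end{aligned}\tag{15}$$

*Lower bound.* Let $\tau_0^h$ be the translate of $\tau_0$ by $h$. Translation preserves entropy, so
$$0\le\operatorname{KL}(\tau_0^h,\tau_1)=\mathcal E+\langle V_1(u+h)-V_1(u)\rangle_0 .$$
Now average the first equality in (15) under $\tau_0$ and use (13).

*Upper bound.* For any coupling of $X\sim\tau_0$ and $X'\sim\tau_1$, apply (15) with $u=X$ and $h=X'-X$. This gives
$$\langle\Delta\rangle_0-\langle\Delta\rangle_1\le\sum_n\big\langle\sup_aG_n(z_n,a)\big\rangle_0+\mathbb E\,D_{V_0}(X',X).$$
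By Lemma 10, the infimum of the last term over couplings is at most $\operatorname{KL}(\tau_1,\tau_0)$. This is finite and cancels in (14). ∎

## Appendix B. Smooth Convex Losses

### B.1 A Sharp One-Dimensional Inequality

**Lemma 11.** *If $c\in\mathcal C_B$, then $G(z,a)\le B\sigma^4/4$ for all $z,a\in\mathbb R$.*

*Proof.* The case $a=0$ is trivial, and the case $\sigma=0$ is convexity. Replacing $c$ by $t\mapsto c(z\pm\sigma t)$ multiplies $B$ by $\sigma^4$. We may therefore assume that $z=0$, $\sigma=1$ and $a>0$.

Put $g=c''$. For all $s,t$,
$$0\le g(t+s)\le g(t)+g'(t)s+Bs^2/2 .$$
Hence $g$ grows at most quadratically, and $(g')^2\le2Bg$, which is the inequality of Glaeser (1963). In particular, $c$ and $g'$ grow polynomially.

*Step 1: reduction to a one-parameter family.* Since $c'(s)-c'(0)=\int g(t)(1_{t<s}-1_{t<0})\,dt$, we have
$$-G(0,a)=\int_0^a\big(\bar c'(s)-c'(0)\big)ds=\int g(t)w(t)\,dt,\qquad w(t)=\int_0^a\big(\mathbb P(s+\xi>t)-1_{t<0}\big)ds.\tag{16}$$
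This identity holds for every $C^2$ function whose second derivative grows polynomially. The function $w$ is negative on $(-\infty,0)$, positive on $(0,\infty)$, and has Gaussian tails. Taking $g=1$ shows that $\int w=a^2/2$.

Let $W(s)=\int(s-t)_+w(t)\,dt$, so that $W''=w$. We have $W<0$ on $(-\infty,0]$ and $W'(s)\to a^2/2$ as $s\to\infty$. Thus $W$ has a first zero $\theta>0$, and $W'(\theta)\ge0$. Discard the non-negative integral over $(\theta,\infty)$ and integrate by parts twice:
$$\int gw\ \ge\ g(\theta)W'(\theta)+\int_{-\infty}^\theta g''W\ \ge\ B\int_{-\infty}^\theta W=\frac B2\int(\theta-t)_+^2w(t)\,dt .$$
The boundary terms at $-\infty$ vanish by polynomial growth, and the second inequality uses $g''\le B$ and $W\le0$ on $(-\infty,\theta]$.

By (16), the right side is the value of $-G(0,a)$ for the loss $B(\theta-t)_+^4/24$. Writing $m_j(t)=\mathbb E(t+\xi)_+^j$, we conclude that
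$$G(0,a)\le\frac B{24}\Gamma(\theta),\qquad\Gamma(\theta):=\max_{b\in\mathbb R}\big\{m_4(\theta)-m_4(\theta-b)-4\theta^3b\big\}.$$
It remains to show that $\Gamma\le6$ on $(0,\infty)$.

*Step 2: locating the maximiser.* The function $m_3$ is smooth, has positive derivative, and maps $\mathbb R$ onto $(0,\infty)$. The maximiser $b_\theta$ is therefore the unique solution of $m_3(\theta-b_\theta)=\theta^3$, and it is smooth in $\theta$. The Gaussian moments give
$$m_3(t)=t^3+3t+m_3(-t),\qquad m_4(t)=t^4+6t^2+3-m_4(-t).\tag{17}$$
In particular $m_3(\theta)>\theta^3$, so $b_\theta>0$. We claim that $b_\theta\le1/\theta$, or equivalently
$$m_3(\theta-1/\theta)-\theta^3\le0.\tag{18}$$

For $t=\theta-1/\theta$ we have $t^3+3t=\theta^3-\theta^{-3}$. By (17), the left side of (18) is unchanged when $\theta$ is replaced by $1/\theta$. So we may take $\theta=e^{-s}$ with $s\ge0$, and then $t=-2\sinh s\le-2s$.

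The function $m_3$ is log-concave, being a convolution of log-concave functions. Also $m_3(0)=\sqrt{2/\pi}<1$ and $m_3'(0)=3/2$. Bounding $\log m_3$ by its tangent at zero gives $m_3(t)\le e^{3t/2}$ for $t\le0$. Hence $m_3(t)\le e^{-3s}=\theta^3$, which proves (18).

*Step 3: monotonicity and the limit.* By (17) and Step 2,
$$\Gamma'(\theta)=4\big(m_3(\theta)-\theta^3\big)-12\theta^2b_\theta\ge12\theta-12\theta=0 .$$
Using (17) again, with $b=b_\theta\in(0,1/\theta]$,
$$\Gamma(\theta)=6-6(1-\theta b)^2-b^2(6-4\theta b)-b^4+m_4(b-\theta)-m_4(-\theta)\le6+m_4(1/\theta-\theta).$$
The right side tends to $6$ as $\theta\to\infty$. Since $\Gamma$ is non-decreasing, $\Gamma\le6$. ∎

### B.2 Proof of Theorem 2

Inequality (8) follows from Lemma 11 and the upper bound in (7).

For (9), choose $h$ with $(Ah)_n\ne0$ for every $n$, which is possible because no row of $A$ is zero. For $0<\epsilon\le1$, put $a_n=\epsilon(Ah)_n$ and $\theta_n=\sigma_n^2/a_n$, and take
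$$c_n(z)=\frac B{24}\big[(z+\theta_n)^4-4\theta_n^3z\big]\in\mathcal C_B .$$
Direct expansion gives
$$G_n(z,-a_n)=\frac B{24}\Big[6\sigma_n^4-6\big(\sigma_n^2-(z+\theta_n)a_n\big)^2-6\sigma_n^2a_n^2+4(z+\theta_n)a_n^3-a_n^4\Big].$$
Since $\theta_na_n=\sigma_n^2$, this is at least $B\sigma_n^4/4-K\epsilon^2(1+z^2)$, where $K$ does not depend on $\epsilon$ or $z$.

Each $c_n$ is minimised at zero, so $zc_n'(z)\ge0$. By (13), $\langle|u|^2\rangle_0\le M$ for every $\epsilon$. The lower bound in (7), with the shift $-\epsilon h$, now gives $\mathcal E\ge\frac B4\sum_n\sigma_n^4-O(\epsilon^2)$. Let $\epsilon\to0$. ∎

### B.3 Proof of Corollary 3

Bessel's inequality in $H_k$ gives $\sum_m\lambda_mb_m(x)^2\le\bar k$. Hence $\sigma_n^2\le\bar k\lambda_{M+1}$ and $\mathbb E\sigma_n^4\le\bar k\lambda_{M+1}R_M$. The sequence $(\lambda_m)$ is non-increasing and summable, so $\lambda_{M+1}=o(1/M)$ and $R_M\le\lambda_{M+1}\sum_m\lambda_m=o(1/M)$.

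Under the moment assumption, Minkowski's inequality gives $(\mathbb E\sigma_n^4)^{1/2}\le\sum_{m>M}\lambda_m^2\|b_m^2\|_{L^2(\nu)}\le\sqrt\beta R_M$. Both claims now follow from (8). ∎

## Appendix C. Logistic Classification

Let $\psi(z)=\log(1+e^z)$ and $v=\psi''$. All limits in this appendix are as $N,M\to\infty$. We first show that $\tau_0$ is consistent, whatever the relative rates of $N$ and $M$.

**Lemma 12.** *For fixed bounded $f_0$, we have $z_1-f_0(x_1)\to0$ in probability under the joint law of the data and $u\sim\tau_0$.*

*Proof.* Put $f_n=f_0(x_n)$, $\varepsilon_n=y_n-\psi'(f_n)$ and $d(z,f)=\psi(z)-\psi(f)-\psi'(f)(z-f)$. Then
$$\ell_N(z)-\ell_N(f_{1:N})=\sum_nd(z_n,f_n)-\varepsilon\cdot(z-f_{1:N}).$$
Given the inputs, the $\varepsilon_n$ are independent and centred, with variances at most $1/4$. Below, $K$ denotes constants depending only on $k$ and $\|f_0\|_\infty$. We have $0\le d(z,f_n)\le(z-f_n)^2/8$ and $|z|\le K(1+d(z,f_n))$.

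Let $\mathcal D=\mathbb E\sum_n\langle d(z_n,f_n)\rangle_0$, which is finite. For each $\eta>0$, the value $d(z,f_1)$ is bounded away from zero when $|z-f_1|\ge\eta$. By exchangeability, it therefore suffices to prove that $\mathcal D=o(N)$.

The measure $\tau_0$ minimises $\tau\mapsto\int\ell_N(Au)\,d\tau+\operatorname{KL}(\tau,\gamma)$, and its mean $\bar u$ satisfies $|\bar u|^2/2\le\operatorname{KL}(\tau_0,\gamma)$. The rows of $A$ have norm at most $\sqrt{R_0}$, and $0\le\ell_N(z)\le\sum_n(1+|z_n|)$. Comparison with $\tau=\gamma$ gives $|\bar u|^2\le KN$, and so $\|A\bar u\|_\infty\le K\sqrt N$. Consequently,
$$\mathbb E|A\bar u|^2\le K\sqrt N\,\mathbb E\|A\bar u\|_1\le K\sqrt N(N+\mathcal D).\tag{19}$$

Fix $J\le M$, and let $\hat f_j=\int f_0b_j\,d\nu$. Now compare with the product measure whose $j$-th factor is $\mathcal N(\hat f_j/\lambda_j,1/J)$ for $j\le J$ and $\mathcal N(0,1)$ otherwise. It does not depend on the data, and its divergence $K_J$ from $\gamma$ does not depend on $N$ or $M$. Under this measure, the mean squared $L^2(\nu)$ distance between $\sum_{j\le M}\lambda_ju_jb_j$ and $f_0$ is at most
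$$\eta_J:=R_0/J+R_J+\sum_{j>J}\hat f_j^2 .$$
Taking expectations in the comparison gives
$$\mathcal D+\tfrac12\mathbb E|\bar u|^2\le N\eta_J/8+K_J+\mathbb E[\varepsilon\cdot A\bar u].\tag{20}$$

Let $P$ be the orthogonal projection of $\mathbb R^N$ onto the span of the first $J$ columns of $A$. Then
$$\varepsilon\cdot A\bar u\le|P\varepsilon||A\bar u|+\tfrac12|A^\top(I-P)\varepsilon|^2+\tfrac12|\bar u|^2 .$$
Moreover, $\mathbb E|P\varepsilon|^2\le J/4$ and $\mathbb E|A^\top(I-P)\varepsilon|^2\le\frac14\mathbb E\|(I-P)A\|_F^2\le NR_J/4$. Combining these bounds with (19), (20) and the Cauchy–Schwarz inequality yields
$$\frac{\mathcal D}N\le\frac{\eta_J}4+\frac{K_J}N+K\sqrt J\,N^{-1/4}\Big(1+\frac{\mathcal D}N\Big)^{1/2}.$$
Thus $\limsup\mathcal D/N\le\eta_J/4$, which tends to zero as $J\to\infty$. ∎

### Proof of Theorem 4

Write $s=R_M$, so that $s\to0$. Linear terms of the loss cancel in (6), so every $G_n$ equals the function $G$ formed from $\psi$ with $\sigma^2=s$. All derivatives of $\psi$ of positive order are bounded. Taylor's theorem therefore gives
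$$s^{-2}G(z,st)=-\tfrac12v'(z)t-\tfrac12v(z)t^2+O(s),\tag{21}$$
uniformly for $z\in\mathbb R$ and $t$ in a bounded set.

*Upper bound in (10).* Since $|v'|\le v$, the quadratic in (21) is at most $-v(z)$ at $t=\pm2$. The function $G(z,\cdot)$ is concave and vanishes at zero. Hence, for $z$ in a compact set and $s$ small, its supremum is attained at some $a=st$ with $|t|\le2$. It follows that
$$s^{-2}\sup_aG(z,a)\longrightarrow\frac{v'(z)^2}{8v(z)}$$
locally uniformly in $z$. By Lemma 11, the left side lies in $[0,1/96]$. The upper bound in (7), exchangeability and Lemma 12 now give
$$\limsup\frac{\mathbb E\,\mathcal E}{Ns^2}\le\int\frac{v'(f_0)^2}{8v(f_0)}\,d\nu .$$

*Lower bound in (10).* Fix a trigonometric polynomial $\phi$. For large $M$, we can write $\phi=\sum_{m\le M}\lambda_mh_mb_m$ with $|h|$ independent of $M$. Apply the lower bound in (7) with the shift $sh$. By (21) and Lemma 12,
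$$\liminf\frac{\mathbb E\,\mathcal E}{Ns^2}\ge-\frac12\int\big(v'(f_0)\phi+v(f_0)\phi^2\big)\,d\nu .$$
Let $\phi\to-v'(f_0)/(2v(f_0))$ in $L^2(\nu)$. The right side converges to the upper bound above. Since $v(f_0)=p_0(1-p_0)$ and $v'(f_0)=v(f_0)(1-2p_0)$, this proves (10).

*Proof of (11).* Let $Z_0=\int e^{-\ell_N(Au)}d\gamma$. By (2),
$$\operatorname{KL}(\Pi_\infty,\Pi_{\rm B})=\langle\Delta\rangle_0+\log(Z_{\rm B}/Z_0).$$
Given the inputs, $Z_0$ and $Z_{\rm B}$ are probability mass functions of $y_{1:N}$. When $f_0\sim\Pi$, the second is the law of the responses, so $\mathbb E\log(Z_{\rm B}/Z_0)\ge0$.

Next, $\Delta=\frac s2\sum_nv(z_n)+O(Ns^2)$ uniformly. A prior draw lies in $H_k$ and is therefore bounded. Applying Lemma 12 conditionally on $f_0$, and then dominated convergence, we get
$$\frac{\mathbb E\langle\Delta\rangle_0}{Ns}\longrightarrow\frac12\,\mathbb E\int v(f_0)\,d\nu>0 .$$
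Theorem 2 gives $\mathcal E\le Ns^2/96$. By (3), $\mathbb E\operatorname{KL}(\Pi_M^*,\Pi_{\rm B})$ is eventually at least a positive constant times $Ns$, and (11) follows. ∎

## Appendix D. Proof of Theorem 5

We may assume $L>0$. Put $r_n=y_n-z_n$, and define
$$\bar\rho_n=\mathbb E\,\rho(\cdot+\sigma_n\xi),\qquad q_n=\bar\rho_n',\qquad\delta_n=\bar\rho_n-\rho,$$
so that $\Delta=\sum_n\delta_n(r_n)$ and $|q_n|\le L$. Indices with $\sigma_n=0$ contribute nothing to $\Delta$, and we omit them from sums over its terms. Inside the $n$-th term of an average $\langle\cdot\rangle_i$ or covariance $\operatorname{Cov}_i$ under $\tau_i$, functions are evaluated at $r_n$.

*Step 1: smoothing estimates.* The distribution $\rho''$ is a positive measure of mass at most $2L$. Let $\varphi_n$ be the $\mathcal N(0,\sigma_n^2)$ density and let $\omega_n(t)=\mathbb E(\sigma_n\xi-|t|)_+$. Then $q_n'=\rho''*\varphi_n$ and $\delta_n=\rho''*\omega_n$. We have
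$$0\le\omega_n(t)=\sigma_n^2\varphi_n(t)-|t|\,\mathbb P(\sigma_n\xi>|t|)\le\sigma_n^2\varphi_n(t),$$
together with $\varphi_n\le1/(2\sigma_n)$, $\|\omega_n\|_1=\sigma_n^2/2$ and $\|\omega_n'\|_1=2\omega_n(0)\le\sigma_n$. Therefore
$$0\le\delta_n\le\sigma_n^2q_n',\qquad q_n'\le L/\sigma_n,\qquad\|\delta_n\|_1\le L\sigma_n^2,\qquad\|q_n-\rho'\|_1\le2L\sigma_n.\tag{22}$$
In particular, $\Delta$ and $\mathcal E$ are bounded uniformly in the responses. By (22), $\delta_n$ has a non-decreasing antiderivative $T_n$ with
$$|T_n|\le L\sigma_n^2/2,\qquad|T_n(r)-T_n(r')|\le\sigma_n^2|q_n(r)-q_n(r')|.\tag{23}$$

*Step 2: integration by parts in the response.* Write $\rho_{n,0}=\rho$ and $\rho_{n,1}=\bar\rho_n$. If $\Psi$ is bounded and Lipschitz, then so is $y_n\mapsto\langle\Psi\rangle_i$. Its derivative is $\langle\Psi'\rangle_i-\operatorname{Cov}_i(\Psi,\rho_{n,i}')$ almost everywhere. Since $p_n'$ is integrable, integration by parts against $p_n$ gives
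$$\mathbb E\langle\Psi'\rangle_i=\mathbb E\big[\operatorname{Cov}_i(\Psi,\rho_{n,i}')-s_n\langle\Psi\rangle_i\big].\tag{24}$$

A bounded integrable function $\chi\ge0$ has an antiderivative bounded by $\|\chi\|_1/2$. In both parts of the theorem $\mathbb E|s_n|\le S$, so (24) implies
$$\mathbb E\langle\chi(r_n)\rangle_0\le\tfrac12(L+S)\|\chi\|_1.\tag{25}$$
Taking $\Psi=T_n$ in (24) and using (14), we also obtain
$$\mathbb E\,\mathcal E\le\sum_n\mathbb E\Big[\operatorname{Cov}_0(T_n,\rho')-\operatorname{Cov}_1(T_n,q_n)-s_n\big(\langle T_n\rangle_0-\langle T_n\rangle_1\big)\Big].\tag{26}$$

*Step 3: transport.* Fix the responses and take any coupling of $X^0\sim\tau_0$ and $X^1\sim\tau_1$. Write $\widetilde{\mathbb E}$ for its expectation, and use superscripts $0$ and $1$ for quantities evaluated at $X^0$ and $X^1$. Let $I_n$ be the interval between $r_n^0$ and $r_n^1$, and put
$$d_n:=\bar\rho_n(r_n^0)-\bar\rho_n(r_n^1)-q_n(r_n^1)(r_n^0-r_n^1)=\int_{I_n}|r_n^0-t|\,q_n'(t)\,dt.\tag{27}$$
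Since $D_{V_1}(X^0,X^1)\ge\sum_nd_n$, Lemma 10 gives
$$\inf_{\text{couplings}}\ \sum_n\widetilde{\mathbb E}\,d_n\le\mathcal E.\tag{28}$$

*Step 4: proof of (i).* Let $w_n^2=\widetilde{\mathbb E}(q_n^0-q_n^1)^2$. Because $0\le q_n'\le L/\sigma_n$, equation (27) implies $\widetilde{\mathbb E}\,d_n\ge\sigma_nw_n^2/(2L)$. By (23),
$$\operatorname{Cov}_0(T_n,q_n)-\operatorname{Cov}_1(T_n,q_n)=\widetilde{\operatorname{Cov}}(T_n^0-T_n^1,q_n^0)+\widetilde{\operatorname{Cov}}(T_n^1,q_n^0-q_n^1)\le\tfrac32L\sigma_n^2w_n .$$
Similarly, $|\langle T_n\rangle_0-\langle T_n\rangle_1|\le\sigma_n^2w_n$ and $\operatorname{Cov}_0(T_n,\rho'-q_n)\le L\sigma_n^2\langle|\rho'-q_n|\rangle_0$. Young's inequality gives
$$\big(\tfrac32L+|s_n|\big)\sigma_n^2w_n\le\frac{\sigma_nw_n^2}{4L}+L\sigma_n^3\big(\tfrac32L+|s_n|\big)^2 .$$
The $n$-th bracket in (26) is therefore at most
$$\tfrac12\widetilde{\mathbb E}\,d_n+L\sigma_n^3\big(\tfrac32L+|s_n|\big)^2+L\sigma_n^2\langle|\rho'-q_n|\rangle_0 .$$
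Sum over $n$ and apply (28) for each fixed response vector. Then take expectations, using (22) and (25):
$$\mathbb E\,\mathcal E\le\tfrac12\mathbb E\,\mathcal E+L\Big[\big(\tfrac32L+S\big)^2+L(L+S)\Big]\sum_n\sigma_n^3 .$$
The expression in square brackets is at most $(2L+S)^2$, which proves (i).

*Step 5: proof of (ii).* Two non-decreasing functions of the same random variable have non-negative covariance. Thus $\operatorname{Cov}_1(T_n,q_n)\ge0$ and $\operatorname{Cov}_0(r_n,\rho')\ge0$. By (22), the function $r\mapsto L\sigma_nr-T_n(r)$ is non-decreasing, so $\operatorname{Cov}_0(T_n,\rho')\le L\sigma_n\operatorname{Cov}_0(r_n,\rho')$. By (13),
$$\sum_{n=1}^N\operatorname{Cov}_0\big(r_n,\rho'(r_n)\big)=M-\operatorname{tr}\operatorname{Cov}_0(u)\le M .$$
The covariance terms in (26) therefore sum to at most $LM\max_n\sigma_n$.

For the score terms, (23) and (27) give
$$S|T_n^0-T_n^1|-\tfrac12d_n\le\int_{I_n}\big(S\sigma_n^2-\tfrac12|r_n^0-t|\big)q_n'(t)\,dt\le\chi_n(r_n^0),$$
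where $\chi_n(r)=\int\big(S\sigma_n^2-\frac12|r-t|\big)_+q_n'(t)\,dt$. This function is bounded, and $\|\chi_n\|_1\le4LS^2\sigma_n^4$. Applying (28) and then (25), we obtain
$$\mathbb E\,\mathcal E\le LM\max_n\sigma_n+\tfrac12\mathbb E\,\mathcal E+2LS^2(L+S)\sum_n\sigma_n^4 ,$$
which proves (ii). ∎

## Appendix E. Proof of Proposition 6

Hoeffding's lemma states that $\log\mathbb Ee^{X-\mathbb EX}\le(b-a)^2/8$ when $a\le X\le b$. With (12), it gives $\mathcal E\le(\sup\Delta-\inf\Delta)^2/8$.

If $\ell_N$ is $\kappa$-Lipschitz, then $|\Delta|\le\kappa\,\mathbb E|\zeta|\le\kappa\sqrt{\operatorname{tr}\Sigma}$. If it is also convex, Jensen's inequality gives $\Delta\ge0$. If $|c_n''|\le\beta$, Taylor's theorem gives $|\Delta|\le\frac\beta2\operatorname{tr}\Sigma$. The three bounds follow. ∎

## References

- S. G. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10:1028–1052, 2000.
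- D. R. Burt, C. E. Rasmussen and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *JMLR*, 21, 2020.
- S. Chewi, T. Le Gouic, C. Lu, T. Maunu, P. Rigollet and A. J. Stromme. Exponential ergodicity of mirror-Langevin diffusions. *NeurIPS*, 2020. arXiv:2005.09669.
- D. Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms, and applications. *Canadian Journal of Mathematics*, 69, 2017. Numbering as in arXiv:1504.06147.
- T. Cui and X. T. Tong. A unified performance analysis of likelihood-informed subspace methods. *Bernoulli*, 28, 2022.
- A. S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *JRSS B*, 79:651–676, 2017.
- I. Gentil. From the Prékopa–Leindler inequality to modified logarithmic Sobolev inequality. *Annales de la Faculté des Sciences de Toulouse*, 17, 2008.
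- G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13, 1963.
- J. Hensman, A. G. de G. Matthews, M. Filippone and Z. Ghahramani. MCMC for variationally sparse Gaussian processes. *NeurIPS*, 2015.
- D. Nieman, B. Szabó and H. van Zanten. Contraction rates for sparse variational approximations in Gaussian process regression. *JMLR*, 23, 2022.
- J. Quiñonero-Candela and C. E. Rasmussen. A unifying view of sparse approximate Gaussian process regression. *JMLR*, 6, 2005.
- M. Titsias. Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*, 2009.
- B. Trippe, J. Huggins, R. Agrawal and T. Broderick. LR-GLM: High-dimensional Bayesian inference using low-rank data approximations. *ICML*, 2019.
- V. D. Wild, J. Wu, D. Sejdinovic and J. Knoblauch. Near-optimal approximations for Bayesian inference in function space. arXiv:2502.18279, 2025.
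- H. Xun. Spectral and directional approximation in sparse variational Gaussian processes. arXiv:2612.24419, 2026.
- O. Zahm, T. Cui, K. Law, A. Spantini and Y. Marzouk. Certified dimension reduction in nonlinear Bayesian inverse problems. *Mathematics of Computation*, 91, 2022.
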